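# A Necessary and Sufficient Tail Condition for Gaussian Variational Standard Errors in Regular Generalised Linear Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Gaussian variational approximation replaces an intractable posterior by the closest normal distribution $\mathcal N(\hat\mu,\hat\Sigma)$ in Kullback-Leibler divergence. For Bayesian generalised linear models, Moran (2013) obtained consistency of $\hat\mu$ at rate $n^{-1/2}$ and asymptotic validity of the standard errors given by $\hat\Sigma$. Both the covariates and the variational parameters were assumed to be bounded.

Later work gives other sufficient conditions. Wang and Blei (2019) derive a variational Bernstein-von Mises theorem from local asymptotic normality, testability and further technical conditions, and Yan, Xu and Wang (2025) allow the dimension $p$ to grow. Katsevich and Rigollet (2024) obtain higher order error bounds when $p^2\ll n$, under global growth bounds on the third and fourth derivatives of the log-posterior. Nguyen et al. (2026) prove consistency when the optimal divergence stays bounded; their regression theorem needs an integrable global bound on the Hessian, which excludes the Poisson model. For the maximum likelihood estimator and the exact posterior, convexity is known to make global smoothness unnecessary (Hjort and Pollard 1993; Brunel 2026).

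This paper shows that the same is true of $\hat\mu$ but false of $\hat\Sigma$, and finds the exact boundary. For independent and identically distributed data from a correctly specified model with $p$ fixed, we prove the following.

- Strong consistency needs only identifiability, and no moment condition on the covariates (Result 1).
- Suppose the model is *regular*, meaning that the Fisher information is finite and the likelihood is locally asymptotically normal. Then $\hat\mu$ is efficient, even when the optimal divergence tends to infinity. The matrix $\hat\Sigma$ is asymptotically equivalent to the solution of a determinant maximisation problem with one constraint per observation (Result 2).
- In a regular model, the variational standard errors are valid **if and only if** one explicit tail condition holds (Result 3).
- For Poisson and logistic regression with finite Fisher information, the rate and standard error conclusions of Moran (2013) hold together if and only if $t\,\mathbb P(U_0>t)\to0$ as $t\to\infty$, where respectively
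$$U_0=\frac{\|x\|^2}{1+|x^T\beta_0|}\qquad\text{and}\qquad U_0=\frac{\|x\|^2\log(e+|x^T\beta_0|)}{(1+|x^T\beta_0|)^2}.\tag{1}$$
Here $x$ is the covariate vector and $\beta_0$ is the true parameter (Result 4).

In particular, there are regular log-concave models in which the exact posterior satisfies the Bernstein-von Mises theorem while the variational intervals have coverage tending to zero. We know of no earlier necessary and sufficient condition of this kind, nor of an earlier description of $\hat\Sigma$ when it fails.

Section 5 gives a finite sample version of the description of $\hat\Sigma$. It applies to fixed designs of any dimension, in a class of families containing the Poisson and logistic ones, whenever an explicit error term is small. Section 6 gives necessary and sufficient conditions, in regular models, for Moran's results on information criteria. We do not improve the higher order rates of Katsevich and Rigollet where their assumptions hold.

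## 2 Bayesian Generalised Linear Model

Given covariates $x_i\in\mathbb R^p$, the responses $y_1,\dots,y_n$ have log-likelihood
$$\ell(\beta)=\sum_{i=1}^n\{y_ix_i^T\beta-b(x_i^T\beta)+c(y_i)\},$$
and the prior is $\beta\sim\mathcal N(0,\sigma_\beta^2I)$. Here $b$ is the cumulant function of a non-degenerate natural exponential family with parameter space $\mathbb R$, so $b''>0$. We write $\hat\beta$ for the maximum likelihood estimator and $V(\beta)=-\log p(y,\beta)$. The function $V$ is convex.

Throughout, $Z$ is standard normal of the appropriate dimension, $\mathbb E_Z$ is expectation over $Z$ with the data fixed, and $\bar\Phi=1-\Phi$ is the normal tail function. Matrix norms are operator norms. So that the variational objective is finite, we always assume that
$$B(t,v)=\mathbb E_Z\,b(t+\sqrt v\,Z)<\infty\qquad(t\in\mathbb R,\ v\ge0).$$
This holds in the Poisson case, $b(t)=e^t$, and in the logistic case, $b(t)=\log(1+e^t)$.

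## 3 Gaussian Variational Approximation of Bayesian Generalised Linear Models

For $q=\mathcal N(\mu,\Sigma)$, the variational lower bound is
$$\log\underline p(y;\mu,\Sigma)=-\mathbb E_qV+\tfrac12\log|2\pi e\Sigma|=\log p(y)-\mathrm{KL}\{q\,\|\,p(\cdot|y)\}.$$
As a function of $\mu$ and the Cholesky factor of $\Sigma$, it is strictly concave (Challis and Barber 2013), and it tends to $-\infty$ at the boundary and at infinity. Hence it has a unique maximiser $\hat q=\mathcal N(\hat\mu,\hat\Sigma)$. We denote the maximum by $\log\underline p(y)$.

Put
$$D(t,s)=b(t+s)-b(t)-b'(t)s.$$
This is convex in $s$ and positive except at $s=0$. Consequently $B(t,v)-b(t)=\mathbb E_ZD(t,\sqrt vZ)$ increases continuously and strictly from $0$ to $\infty$ with $v$. We define the *critical variance* $\tau(t)$ by
$$B(t,\tau(t))-b(t)=1.$$

We shall often use functions of the form $f(\theta)=D(t,z^T\theta)$ with $z\in\mathbb R^p$. For these we write
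$$\bar f(r)=\max_{\|\theta\|\le r}f(\theta)=\max_\pm D(t,\pm r\|z\|),$$
and note that
$$\mathbb E_Zf(S^{1/2}Z)\le1\iff z^TSz\le\tau(t).\tag{2}$$

Finally, let $\psi(\lambda)=\frac12(\lambda-1-\log\lambda)$. For a $p\times p$ matrix $S$ with positive eigenvalues $\lambda_j$, put
$$\Psi(S)=\sum_j\psi(\lambda_j)=\tfrac12\{\operatorname{tr}S-\log|S|-p\}.$$
Thus $\Psi(\Sigma_2^{-1}\Sigma_1)=\mathrm{KL}\{\mathcal N(0,\Sigma_1)\,\|\,\mathcal N(0,\Sigma_2)\}$.

## 4 Consistency and Standard Error

### 4.1 Consistency

In this section $p$ and $\sigma_\beta^2$ are fixed, $\eta=x^T\beta_0$ and $\eta_i=x_i^T\beta_0$. Each result states which of the following conditions it uses.

(A1) The pairs $(y_i,x_i)$ are independent copies of $(y,x)$, the law of $y$ given $x$ follows the model at $\beta_0$, and $\mathbb P(x^Th=0)<1$ for every $h\ne0$.

(A2) The Fisher information $\mathcal I=\mathbb E[b''(\eta)xx^T]$ is finite.

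(A3) For each $h\in\mathbb R^p$,
$$\ell(\beta_0+h/\sqrt n)-\ell(\beta_0)=n^{-1/2}h^T\nabla\ell(\beta_0)-\tfrac12h^T\mathcal Ih+o_p(1).$$

The last part of (A1) is identifiability, and it makes $\mathcal I$ positive definite. Condition (A3) is local asymptotic normality. It follows from differentiability in quadratic mean (van der Vaart 1998, Theorem 7.2).

We begin with three deterministic lemmas. The first is a variational analogue of a known entropy bound for log-concave densities (Fradelizi 1997).

**Lemma 1.** *For every $\beta'\in\mathbb R^p$, $\ \mathbb E_{\hat q}V\le V(\beta')+p$.*

*Proof.* Compare $\hat q$ with its image under $\beta\mapsto\rho\beta+(1-\rho)\beta'$, where $0<\rho<1$. Optimality of $\hat q$ and convexity of $V$ give
$$\mathbb E_{\hat q}V\le\rho\,\mathbb E_{\hat q}V+(1-\rho)V(\beta')-p\log\rho.$$
Rearrange, divide by $1-\rho$ and let $\rho\uparrow1$. □

**Lemma 2.** *Let $f(\theta)=D(t,z^T\theta)$, $m\in\mathbb R^p$, $S\succ0$, $0<\rho<1$ and $K>0$. Put $\chi=\rho^{-1}e^{-(1-\rho)K^2}$. Then*
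$$\mathbb E_Zf(\rho S^{1/2}Z)\le\bar f(K\|S\|^{1/2})+\chi\,\mathbb E_Zf(S^{1/2}Z),\tag{3}$$
$$\mathbb E_Zf(\rho^2S^{1/2}Z)\le\bar f(K\|S\|^{1/2})+\chi\Big\{\mathbb E_Zf(m+S^{1/2}Z)+\bar f\Big(\frac{\|m\|}{1-\rho}\Big)\Big\}.\tag{4}$$

*Proof.* The left side of (3) is the integral of $D(t,su)$ against the $\mathcal N(0,\rho^2)$ density in $u$, where $s^2=z^TSz\le\|S\|\|z\|^2$. On $|u|\le K$ the integrand is at most $\bar f(K\|S\|^{1/2})$. On $|u|>K$ the ratio of this density to the standard normal density is $\rho^{-1}\exp\{-u^2(\rho^{-2}-1)/2\}\le\chi$. This proves (3).

Next, write $\rho S^{1/2}Z=\rho(m+S^{1/2}Z)+(1-\rho)\{-\rho m/(1-\rho)\}$. By convexity, $\mathbb E_Zf(\rho S^{1/2}Z)$ is at most the term in braces in (4). Now apply (3) with $\rho^2S$ in place of $S$. □

**Lemma 3.** *Let $\mathcal K=\{S\succ0:z_i^TSz_i\le\tau_i\text{ for all }i\}$, for finitely many $z_i\in\mathbb R^p$ and $\tau_i>0$. Then $\Psi$ has a unique minimiser $S_*$ on $\mathcal K$, and $S_*\preceq I$. For $0<\rho\le1$,*
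$$\Psi(\rho^2S_*)\le\Psi(S_*)+p\log(1/\rho),\tag{5}$$
$$\Psi(S)\ge\Psi(S_*)+\Psi(\rho^4S_*^{-1}S)-2p\log(1/\rho)\quad\text{whenever }\rho^4S\in\mathcal K.\tag{6}$$
*Moreover, with $M=1\vee\max_i\|z_i\|^2/\tau_i$,*
$$\psi(1/M)\le\Psi(S_*)\le p\,\psi(1/M).\tag{7}$$

*Proof.* On the positive definite cone, $\Psi$ is strictly convex with compact sublevel sets, and $\mathcal K$ is non-empty, convex and relatively closed. So $S_*$ exists and is unique. Lowering to one any eigenvalue that exceeds one preserves the constraints and decreases $\Psi$, so $S_*\preceq I$.

For $S\in\mathcal K$, direct calculation and first order optimality give
$$\Psi(S)-\Psi(S_*)-\Psi(S_*^{-1}S)=\operatorname{tr}\{\nabla\Psi(S_*)(S-S_*)\}\ge0.$$
Also $\Psi(aS)\le\Psi(S)+\frac p2\log(1/a)$ for $0<a\le1$. These two facts yield (5) and (6). For (7), observe that $I/M\in\mathcal K$, that the least eigenvalue of $S_*$ is at most $1/M$, and that $\psi$ decreases on $(0,1]$. □

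**Result 1.** *Under (A1), $\mathbb E_{\hat q}\|\beta-\beta_0\|\to0$ almost surely. In particular, $\hat\mu\to\beta_0$ almost surely.*

*Proof.* We combine Lemma 1 with the covering argument of Wald (1949). The log-likelihood ratio $\lambda(\beta)$ of one observation, relative to $\beta_0$, satisfies
$$\lambda(\beta)\le\Lambda:=\sup_s\{sy-b(\eta+s)+b(\eta)\}.$$
Given $x$, the variable $\Lambda$ is the Cramér transform of the law of $y$, evaluated at $y$. Chernoff's bound on each side of the mean gives $\mathbb P(\Lambda>t\,|\,x)\le2e^{-t}$. Hence $\Lambda$ is integrable for every law of $x$.

It follows that $\mathbb E\lambda(\beta)=-\mathbb ED(\eta,x^T(\beta-\beta_0))$ is defined in $[-\infty,0]$. By (A1) it is negative for $\beta\ne\beta_0$. Monotone convergence gives $\mathbb E\sup_{\|\beta'-\beta\|\le\delta}\lambda(\beta')\downarrow\mathbb E\lambda(\beta)$ as $\delta\downarrow0$. Thus $\mathbb E\lambda$ is upper semicontinuous. For each compact set $G$, a finite cover and the strong law give
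$$\limsup_n\sup_{\beta\in G}n^{-1}\{\ell(\beta)-\ell(\beta_0)\}\le\max_{\beta\in G}\mathbb E\lambda(\beta)\quad\text{almost surely.}$$

Apply this to the sphere and to the closed ball of radius $\epsilon$ about $\beta_0$. There is $a>0$ such that, almost surely for large $n$, the function $V-V(\beta_0)$ is at least $an\epsilon$ on the sphere and at least $-o(n)$ on the ball. By convexity, uniformly over $\beta\in\mathbb R^p$,
$$V(\beta)-V(\beta_0)\ge an(\|\beta-\beta_0\|-\epsilon)-o(n).$$
Lemma 1 now gives $\limsup_n\mathbb E_{\hat q}\|\beta-\beta_0\|\le\epsilon$, and $\epsilon$ is arbitrary. □

### 4.2 Efficiency and Limiting Covariance

Under (A1)-(A2), we use the local parameter $\theta=(n\mathcal I)^{1/2}(\beta-\beta_0)$ and set
$$z_i=(n\mathcal I)^{-1/2}x_i,\quad f_i(\theta)=D(\eta_i,z_i^T\theta),\quad F=\sum_if_i,\quad\Delta=\sum_i\{y_i-b'(\eta_i)\}z_i.$$
Then $\Delta\xrightarrow{d}\mathcal N(0,I)$, and
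$$L(\theta):=V(\beta)-V(\beta_0)=F(\theta)-\Delta^T\theta+\omega_n(\theta).\tag{8}$$
The term $\omega_n$ comes from the prior and satisfies $|\omega_n(\theta)|\le Cn^{-1/2}(1+\|\theta\|^2)$. Let $\mathcal N(\hat m,\hat S)$ be the law of $\theta$ under $\hat q$.

**Lemma 4.** *Assume (A1)-(A2), and put $d_n=D(\eta,x^Th/\sqrt n)$. Then (A3) holds if and only if the sequence $n(1\wedge d_n)$ is uniformly integrable for every $h$. In that case:*

*(a) $\sup_{\|\theta\|\le K}|F(\theta)-\frac12\|\theta\|^2|=o_p(1)$ for each $K$;*

*(b) $\max_i\bar f_i(K)=o_p(1)$ for each $K$;*

*(c) $\mathbb E\sum_i\{1\wedge\bar f_i(r)\}\le Cr^2$ for all $n$ and all $r>0$.*

*Proof.* Pointwise, $nd_n\to g:=\frac12b''(\eta)(x^Th)^2$. Condition (A3) says that the sum of the $n$ independent copies of $d_n$ tends in probability to $\mathbb Eg$.

If this holds, then $(\mathbb Ee^{-d_n})^n\to e^{-\mathbb Eg}$, so $n\mathbb E(1-e^{-d_n})\to\mathbb Eg$. By Scheffé's lemma, $n(1-e^{-d_n})\to g$ in $L^1$. Uniform integrability follows from $1\wedge d\le2(1-e^{-d})$.

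Conversely, uniform integrability gives $n(1\wedge d_n)\to g$ in $L^1$ and, for $0<\epsilon\le1$,
$$n\mathbb P(d_n>\epsilon)\le\epsilon^{-1}\mathbb E[n(1\wedge d_n);\,d_n>\epsilon]\to0.\tag{9}$$
These two facts and the law of large numbers for $g$ give (A3).

Part (a) is the convexity lemma: pointwise convergence in probability of convex functions on $\mathbb R^p$ is uniform on compact sets (Pollard 1991). The ball of radius $r$ lies in the convex hull of the $2p$ points $\pm r\sqrt p\,e_j$, where the $e_j$ are the coordinate vectors. So it suffices to prove (b) and (c) along each of these directions. Part (b) then follows from (9). For (c), the function $t\mapsto\mathbb E\{1\wedge D(\eta,tx^Th)\}$ is non-decreasing on $t>0$, is at most one, and is $O(1/k)$ at $t=k^{-1/2}$ for integers $k\geq1$. It is therefore at most $Ct^2$ for all $t>0$. Take $t=r/\sqrt n$. □

Define
$$\Sigma_*=\operatorname*{argmax}_{\Sigma\succ0}\Big\{\log|\Sigma|-n\operatorname{tr}(\mathcal I\Sigma)\ :\ x_i^T\Sigma x_i\le\tau(\eta_i),\ 1\le i\le n\Big\}.\tag{10}$$
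This is a determinant maximisation problem in the sense of Vandenberghe, Boyd and Wu (1998). Without the constraints its solution would be $(n\mathcal I)^{-1}$. The matrix $S_*=(n\mathcal I)^{1/2}\Sigma_*(n\mathcal I)^{1/2}$ is the minimiser in Lemma 3 with $\tau_i=\tau(\eta_i)$.

**Result 2.** *Under (A1)-(A3):*

*(i) $\sqrt n(\hat\mu-\hat\beta)=o_p(1)$ and $\sqrt n(\hat\mu-\beta_0)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1})$;*

*(ii) $\Sigma_*^{-1/2}\hat\Sigma\,\Sigma_*^{-1/2}\xrightarrow{p}I$;*

*(iii) $\mathrm{KL}\{\hat q\,\|\,p(\cdot|y)\}=\Psi(n\mathcal I\Sigma_*)+o_p(1)$.*

*Proof.* The pair $(\hat m,\hat S)$ minimises
$$J(m,S)=\mathbb E_ZL(m+S^{1/2}Z)-\tfrac12\log|S|-\tfrac p2+\tfrac12\|\Delta\|^2.$$
As in the $\Gamma$-convergence approach of Lu, Stuart and Weber (2017), we match lower and upper bounds for the objective. Here $\mathbb E_ZL$ need not be close to its quadratic approximation. Steps 3 and 4 show that the discrepancy acts as the constraints in (10).

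*Step 1: tightness.* By Lemma 4(a), $L(\theta)=\frac12\|\theta\|^2-\Delta^T\theta+o_p(1)$ uniformly on compact sets. For a large fixed $K$, it follows that $L\ge K$ on the sphere of radius $K$, with limiting probability as near to one as we wish. Since $L$ is convex and $L(0)=0$,
$$L(\theta)\ge\|\theta\|-O_p(1)\quad\text{uniformly on }\mathbb R^p.\tag{11}$$
Lemma 1 gives $\mathbb E_{\hat q}L\le p$, and so $\mathbb E_{\hat q}\|\theta\|=O_p(1)$. For a normal law,
$$\mathbb E_{\hat q}\|\theta\|\ge\max\{\|\hat m\|,(2\|\hat S\|/\pi)^{1/2}\}.\tag{12}$$
Hence $\hat m$ and $\hat S$ are $O_p(1)$. By (8), so is $\mathbb E_{\hat q}F$.

The local expansion and (11) also give
$$\int\big|e^{-L(\theta)}-e^{\Delta^T\theta-\|\theta\|^2/2}\big|\,d\theta=o_p(1).$$
Thus the exact posterior of $\theta$ is within $o_p(1)$ of $\mathcal N(\Delta,I)$ in total variation, and
$$\mathrm{KL}\{\hat q\,\|\,p(\cdot|y)\}=J(\hat m,\hat S)+o_p(1).\tag{13}$$
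The convex function $F(\theta)-\Delta^T\theta$ has the same local expansion. Therefore $\hat\beta$ exists with probability tending to one, and its local coordinate is $\Delta+o_p(1)$ (Hjort and Pollard 1993).

*Step 2: lower bound.* Since $F\ge0$, Lemma 4(a) gives, for each $K$,
$$\mathbb E_{\hat q}F\ge\tfrac12\mathbb E_{\hat q}\|\theta\|^2-\tfrac12K^{-2}\mathbb E_{\hat q}\|\theta\|^4-o_p(1).$$
The fourth moment is $O_p(1)$ by Step 1, and $K$ is arbitrary. Hence
$$J(\hat m,\hat S)\ge\tfrac12\|\hat m-\Delta\|^2+\Psi(\hat S)-o_p(1).\tag{14}$$

*Step 3: $\hat S$ almost satisfies the constraints.* Fix $0<\rho<1$. By (4), Step 1 and Lemma 4(b), for each $K$,
$$\max_i\mathbb E_Zf_i(\rho^2\hat S^{1/2}Z)\le o_p(1)+\rho^{-1}e^{-(1-\rho)K^2}\{\mathbb E_{\hat q}F+o_p(1)\}.$$
The left side does not depend on $K$, so it is $o_p(1)$. By (2), $\rho^4\hat S\in\mathcal K$ with probability tending to one.

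*Step 4: upper bound.* We evaluate $J$ at $(\Delta,\rho^2S_*)$. Put $s_i^2=z_i^TS_*z_i$. The function $D(\eta_i,\cdot)$ is monotone on each half-line, so (2) gives
$$D(\eta_i,s_it)\,\bar\Phi(|t|)\le\mathbb E_ZD(\eta_i,s_iZ)\le1\qquad(t\in\mathbb R).$$
Consequently $f_i(S_*^{1/2}u)\le1/\bar\Phi(\|u\|)$ for every $u\in\mathbb R^p$.

Fix $A>0$, and consider the event on which $\|\Delta\|\le A$ and $\max_i\bar f_i(A/(1-\sqrt\rho))\le1$. Its limiting probability tends to one as $A\to\infty$. On this event, convexity gives
$$f_i(\Delta+\rho S_*^{1/2}u)\le f_i(\sqrt\rho\,S_*^{1/2}u)+1\le\Gamma(u):=2/\bar\Phi(\sqrt\rho\,\|u\|).$$
The left side is also at most $\bar f_i(A+\|u\|)$, because $S_*\preceq I$. Since $\Gamma\ge1$, the two bounds combine to give
$$F(\Delta+\rho S_*^{1/2}u)\le\Gamma(u)\sum_i\{1\wedge\bar f_i(A+\|u\|)\}.$$

By Lemma 4(c), the expectation of the right side over the data is at most $C\,\Gamma(u)(A+\|u\|)^2$ for all $n$. This is integrable against the standard normal density, since $\Gamma(u)\le C(1+\|u\|)e^{\rho\|u\|^2/2}$ and $\rho<1$. By Markov's inequality, on the event above the region $\|Z\|>K$ contributes to $\mathbb E_ZF(\Delta+\rho S_*^{1/2}Z)$ an amount that tends to zero in probability as $K\to\infty$, uniformly in $n$. On $\|Z\|\le K$ we use Lemma 4(a). Thus
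$$\mathbb E_ZF(\Delta+\rho S_*^{1/2}Z)\le\tfrac12(\|\Delta\|^2+\rho^2\operatorname{tr}S_*)+o_p(1),$$
and (5) yields
$$J(\hat m,\hat S)\le J(\Delta,\rho^2S_*)\le\Psi(S_*)+p\log(1/\rho)+o_p(1).\tag{15}$$

*Step 5: conclusion.* By Step 3 we may insert (6) into (14). Comparison with (15) gives
$$\tfrac12\|\hat m-\Delta\|^2+\Psi(\rho^4S_*^{-1}\hat S)\le3p\log(1/\rho)+o_p(1),$$
$$|J(\hat m,\hat S)-\Psi(S_*)|\le2p\log(1/\rho)+o_p(1).$$
These hold for every $\rho<1$. The first shows that $\hat m=\Delta+o_p(1)$ and that all eigenvalues of $S_*^{-1}\hat S$ tend to one in probability, which proves (i) and (ii). The second, with (13), proves (iii). □

Since $S_*\preceq I$, part (ii) implies that $\hat S-S_*$ and $\log|\hat S|-\log|S_*|$ are $o_p(1)$. Substituting these in $J(\hat m,\hat S)=\Psi(S_*)+o_p(1)$ gives
$$\mathbb E_{\hat q}F=\tfrac12(\|\Delta\|^2+\operatorname{tr}S_*)+o_p(1).\tag{16}$$

### 4.3 Standard Error

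Call a non-negative random variable $T$ *light* if $t\,\mathbb P(T>t)\to0$ as $t\to\infty$. Integrable variables are light, as are sums and constant multiples of light variables. For independent copies $T_i$, lightness is equivalent to $\mathbb P(\max_{i\le n}T_i>an)\to0$ for one, or equivalently every, $a>0$. Define
$$U=\frac{\|x\|^2}{\tau(x^T\beta_0)}.$$

**Result 3.** *Assume (A1)-(A3) and fix $k>0$. For each $a\ne0$ in $\mathbb R^p$, the interval $a^T\hat\mu\pm k(a^T\hat\Sigma a)^{1/2}$ covers $a^T\beta_0$ with probability*
$$\mathbb E\Big[2\Phi\Big(k\sqrt{\frac{n\,a^T\Sigma_*a}{a^T\mathcal I^{-1}a}}\Big)-1\Big]+o(1)\ \le\ 2\Phi(k)-1+o(1).\tag{17}$$
*Moreover, the following are equivalent:*

*(a) $U$ is light;*

*(b) $n\hat\Sigma\xrightarrow{p}\mathcal I^{-1}$;*

*(c) $\mathrm{KL}\{\hat q\,\|\,p(\cdot|y)\}\xrightarrow{p}0$;*

*(d) the total variation distance between $\hat q$ and $p(\cdot|y)$ tends to zero in probability;*

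*(e) each of the $p$ intervals $\hat\mu_j\pm k\hat\Sigma_{jj}^{1/2}$ has coverage tending to $2\Phi(k)-1$.*

*Proof.* Let $u$ be the unit vector along $\mathcal I^{-1/2}a$. By Result 2, the coverage event has the form
$$|u^T\Delta|\le k(u^TS_*u)^{1/2}+o_p(1).$$
The matrix $S_*$ depends only on the covariates. Given the covariates, $u^T\Delta$ is a sum of independent centred variables whose total variance tends to one almost surely. The conditional Lindeberg sum has expectation tending to zero, because the score is square integrable by (A2). So the conditional distribution function of $u^T\Delta$ converges to $\Phi$ uniformly, in probability. This and $S_*\preceq I$ give (17).

We show that each of (a)-(e) is equivalent to $S_*\xrightarrow{p}I$, that is, to $\Psi(S_*)=o_p(1)$. The quantity $M$ in (7) is
$$M=1\vee\max_{i\le n}\frac{x_i^T\mathcal I^{-1}x_i}{n\,\tau(\eta_i)}.\tag{18}$$
It tends to one in probability exactly when $U$ is light, which deals with (a). Result 2 deals with (b) and (c). For (d), recall that the posterior of $\theta$ is asymptotically $\mathcal N(\Delta,I)$, while $\hat m-\Delta$ and $\hat S-S_*$ are $o_p(1)$.

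Finally, by (17), statement (e) holds exactly when $u_j^T(I-S_*)u_j=o_p(1)$ for the unit vectors $u_j$ along $\mathcal I^{-1/2}e_j$. These form a basis and $I-S_*\succeq0$, so this is equivalent to $S_*\xrightarrow{p}I$. □

Under (A1)-(A3), valid intervals centred at $\hat\mu$ are available even when $U$ is not light. With $h_j=e_j/\sqrt n$, Lemma 4(a) and Result 2(i) show that
$$\ell(\hat\mu+h_j)+\ell(\hat\mu+h_l)-\ell(\hat\mu+h_j+h_l)-\ell(\hat\mu)\xrightarrow{p}\mathcal I_{jl}.$$

### 4.4 The Poisson and Logistic Cases

For these two families (A3) need not be assumed. Let $U_0$ be as in (1), and put $W=\|x\|^2/(1+|\eta|)^2$, so that $W\le U_0$.

**Result 4.** *Consider Poisson or logistic regression under (A1)-(A2).*

*(i) Condition (A3) holds if and only if $W$ is light.*

*(ii) The statements $\hat\mu-\beta_0=O_p(n^{-1/2})$ and $n\hat\Sigma\xrightarrow{p}\mathcal I^{-1}$ both hold if and only if $U_0$ is light.*

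*Proof. Step 1: $U$ is light if and only if $U_0$ is.* In the Poisson case, $\tau(t)=2\log(1+e^{-t})$. On $\{\eta\le0\}$ the variables $U$ and $U_0$ are within constant factors of each other. On $\{\eta>0\}$ both are at most $Ce^\eta\|x\|^2$, which is integrable.

In the logistic case, $\tau$ is even, positive and continuous, and $0\le b(t)-t_+\le\log2$. For $T>0$ put $k=T/\sqrt{\tau(-T)}$. The equation defining $\tau(-T)$ gives
$$1-\log2\le(T/k)\,\mathbb E_Z(Z-k)_+\le1+\log2.$$
As $T\to\infty$ this forces $k\to\infty$. Since $\log\mathbb E_Z(Z-k)_+\sim-k^2/2$, we obtain $k^2\sim2\log T$. Thus $\tau(t)\sim t^2/(2\log|t|)$ as $|t|\to\infty$, and $U$ and $U_0$ are within constant factors.

*Step 2: if $W$ is light, then (A3) holds.* We check the criterion of Lemma 4, writing $s=x^Th/\sqrt n$. Since $|b'''|\le b''$, we have $nd_n\le e\,g$ on $\{|s|\le1\}$. It remains to show that $n\mathbb E[1\wedge d_n;|s|>1]\to0$.

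In the Poisson case, the event $\{\eta>0\}$ contributes at most $\mathbb E[e^\eta(x^Th)^2;|s|>1]$, which tends to zero. In all remaining cases $b''(\eta+u)\le e^{|u|-|\eta|}$, so $d_n\le e^{|s|-|\eta|}$. Put $\gamma=|s|/(1+|\eta|)\le\|h\|\sqrt{W/n}$. If $|s|>1$ and $\gamma\le1/2$, then
$$|s|-|\eta|\le1-\tfrac12(1+|\eta|)\le1-1/(2\gamma).$$
Hence $1\wedge d_n\le C(1\wedge\gamma^4)$ on $\{|s|>1\}$. The claim follows from
$$n\mathbb E(1\wedge W^2/n^2)=\frac2n\int_0^nt\,\mathbb P(W>t)\,dt\to0.$$

*Step 3: if $\max_i\bar f_i(2)=O_p(1)$, then $W$ is light.* Suppose $\|z_i\|\ge1+|\eta_i|$. In the formula
$$D(\eta_i,s)=\int_0^{|s|}(|s|-u)\,b''(\eta_i+u\operatorname{sgn}s)\,du,$$
take $|s|=2(1+|\eta_i|)$, with sign opposite to that of $\eta_i$, and keep only $u\in[|\eta_i|,|\eta_i|+1]$. This gives $\bar f_i(2)\ge c_0(1+|\eta_i|)$, where $c_0=\min_{[-1,1]}b''$.

For fixed $A$, condition (A2) gives $\mathbb E[\|x\|^2;|\eta|\le A]<\infty$, so $\max\{\|z_i\|:|\eta_i|\le A\}=o_p(1)$. Therefore
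$$\limsup_n\mathbb P\{\|z_i\|\ge1+|\eta_i|\text{ for some }i\}\le\limsup_n\mathbb P\{\max_i\bar f_i(2)\ge c_0A\}.$$
Letting $A\to\infty$ shows that the left side is zero, so $W$ is light.

*Step 4: conclusion.* Steps 2 and 3 and Lemma 4(b) prove (i). If $U_0$ is light, then so are $W$ and $U$, and Results 2 and 3 give both statements in (ii).

Conversely, suppose that $\hat m=O_p(1)$ and $\hat S\xrightarrow{p}I$. Lemma 1 and (8) give $\mathbb E_{\hat q}F=O_p(1)$. When $\hat S\succeq I/4$, each of the events $\pm z_i^T\theta\ge2\|z_i\|$ has $\hat q$-probability at least $\bar\Phi(4+2\|\hat m\|)$. So, with probability tending to one,
$$\max_i\bar f_i(2)\le\mathbb E_{\hat q}F/\bar\Phi(4+2\|\hat m\|)=O_p(1).$$
By Steps 3 and 2, (A3) holds. Result 3 and Step 1 then show that $U_0$ is light. □

In particular, under (A1)-(A2) it suffices in both families that $\mathbb E\|x\|^2<\infty$. The following examples describe what happens beyond this. In each, (A1) is assumed and $u\ge0$ is a scalar covariate with a negative true coefficient, so that (A2) is automatic.

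**Example 1.** Let $x=(1,u)^T$. Then $W$ is bounded, so the model is regular for every law of $u$. The standard errors are valid exactly when $u$ is light in the Poisson case, and exactly when $\log(1+u)$ is light in the logistic case.

**Example 2.** In the Poisson case let $x=(1,u,u^2)^T$, with true quadratic coefficient zero. The model is regular exactly when $u^2$ is light. In that case the standard errors are valid exactly when $u^3$ is light. A Pareto covariate with tail index in $(2,3]$ therefore gives a regular model with invalid standard errors.

**Example 3.** In the Poisson case let $p=1$, $x=u$ and $\beta_0=-1$. The model is regular, and Result 2 gives, for unbounded $u$,
$$\hat\Sigma=\{1+o_p(1)\}\min\Big\{\frac1{n\mathcal I},\ \frac2{\max_iu_i}\Big\}.$$
For a standard half-Cauchy covariate, $n\hat\Sigma\xrightarrow{d}\min\{\mathcal I^{-1},\pi E\}$, where $E$ is standard exponential. If instead $\mathbb P(u>t)\sim t^{-\alpha}$ with $0<\alpha<1$, then $\hat\Sigma$ is of exact order $n^{-1/\alpha}$ in probability. The coverage (17) then tends to zero and the optimal divergence tends to infinity. Nevertheless $\hat\mu$ is efficient and the exact posterior is asymptotically normal.

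## 5 Fixed Designs and Growing Dimension

We now drop (A1)-(A3) and let $n$, $p$, $\sigma_\beta^2$ and the data be arbitrary. We assume that
$$|b'''|\le b''\quad\text{and}\quad|b''''|\le b'',\tag{19}$$
as holds in the Poisson and logistic cases.

Let $\tilde\beta$ be the posterior mode, $t_i=x_i^T\tilde\beta$ and $w_i=b''(t_i)$. Split the observations in any way into a *central* set $\mathcal C$ and a *remote* set $\mathcal R$, and choose $r\ge1$. In this section only, define
$$H=\sigma_\beta^{-2}I+\sum_{i\in\mathcal C}w_ix_ix_i^T,\qquad z_i=H^{-1/2}x_i,\qquad f_i(\theta)=D(t_i,z_i^T\theta),$$
$$\epsilon=\max_{i\in\mathcal C}\|z_i\|,\qquad\kappa=\sum_{i\in\mathcal R}\bar f_i(r),\qquad\mathcal E=p\epsilon^2+\kappa+\frac{p\{p+\log(nr)\}}{r^2}.$$
Thus $\kappa$ measures the effect of the remote observations within $r$ standard errors of the mode. Let $\Sigma_*$ minimise $\Psi(H\Sigma)$ subject to $x_i^T\Sigma x_i\le\tau(t_i)$ for $i\in\mathcal R$.

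**Result 5.** *There are absolute constants $c_1,C>0$ such that, under (19), if $\mathcal E\le c_1$ then*
$$(\hat\mu-\tilde\beta)^TH(\hat\mu-\tilde\beta)+\Psi(\Sigma_*^{-1}\hat\Sigma)\le C\mathcal E,$$
$$\Big|\log\underline p(y)-\log p(y,\tilde\beta)-\tfrac12\log|2\pi H^{-1}|+\Psi(H\Sigma_*)\Big|\le C\mathcal E.$$

*Proof.* Below, $c_1$ is taken sufficiently small and $C$ may change from line to line. Put $\theta=H^{1/2}(\beta-\tilde\beta)$ and $S_*=H^{1/2}\Sigma_*H^{1/2}$, and let $\mathcal N(\hat m,\hat S)$ be the law of $\theta$ under $\hat q$. Since $\nabla V(\tilde\beta)=0$, we have $V-V(\tilde\beta)=Q+R$, where
$$Q(\theta)=\frac{\theta^TH^{-1}\theta}{2\sigma_\beta^2}+\sum_{i\in\mathcal C}f_i(\theta),\qquad R(\theta)=\sum_{i\in\mathcal R}f_i(\theta).$$
Both are non-negative, and $\nabla^2Q(0)=I$. The pair $(\hat m,\hat S)$ minimises
$$J(m,S)=\mathbb E_Z(Q+R)(m+S^{1/2}Z)-\tfrac12\log|S|-\tfrac p2.$$

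*Step 1: preliminary bounds.* By (19), $Q(\theta)\ge\frac12e^{-\epsilon\|\theta\|}\|\theta\|^2$. Hence $Q\ge p$ on the sphere of radius $2\sqrt p$, and convexity gives $\|\theta\|\le2\sqrt p+2Q(\theta)/\sqrt p$ everywhere. Lemma 1 gives $\mathbb E_{\hat q}(Q+R)\le p$. By (12), $\|\hat m\|\le4\sqrt p$ and $\|\hat S\|\le8\pi p$.

Let $B^{(2)}(t,v)=\mathbb E_Zb''(t+\sqrt vZ)$. By (19) and the heat equation, its logarithmic derivatives in $t$ and $v$ are at most $1$ and $1/2$ in absolute value. So
$$\big|\log\{B^{(2)}(t_i+a,v)/w_i\}\big|\le|a|+v/2.\tag{20}$$
For $i\in\mathcal C$ we have $|z_i^T\hat m|+\frac12z_i^T\hat Sz_i\le4\epsilon\sqrt p+4\pi p\epsilon^2\le\log2$. Stationarity in $S$ gives $\hat S^{-1}=\mathbb E_{\hat q}\nabla^2(Q+R)$ (Opper and Archambeau 2009), and by (20) this is at least $I/2$. Thus $\hat S\preceq2I$.

*Step 2: central observations.* Let $\|m\|\le4\sqrt p$ and $S\preceq2I$. For $i\in\mathcal C$ put $a_i=z_i^Tm$ and $v_i=z_i^TSz_i$. Then
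$$\mathbb E_Zf_i(m+S^{1/2}Z)=D(t_i,a_i)+\tfrac12\int_0^{v_i}B^{(2)}(t_i+a_i,v)\,dv.$$
By (20), this differs from $\frac12w_i(a_i^2+v_i)$ by at most $Cw_i(|a_i|^3+|a_i|v_i+v_i^2)$. We have
$$\sum_{\mathcal C}w_ia_i^2\le\|m\|^2,\qquad\sum_{\mathcal C}w_iv_i\le2p,\qquad|a_i|\le4\epsilon\sqrt p,\qquad v_i\le2\epsilon^2.$$
By the Cauchy-Schwarz inequality, the total error is at most $C(\epsilon\sqrt p\,\|m\|^2+\epsilon\sqrt p\,\|m\|+p\epsilon^2)$. Hence
$$\big|\mathbb E_ZQ(m+S^{1/2}Z)-\tfrac12(\|m\|^2+\operatorname{tr}S)\big|\le\tfrac18\|m\|^2+Cp\epsilon^2.\tag{21}$$

*Step 3: remote observations.* Put
$$\delta=\frac{\|\hat m\|}r+\frac{2\log(8npr^2)}{r^2},\qquad\rho=1-\delta,\qquad K=r/\sqrt2.$$
Then $\delta\le C\sqrt{\mathcal E}\le1/2$, and the factor $\chi$ in Lemma 2 is at most $1/(4npr^2)$. For $i\in\mathcal R$, inequality (4) gives
$$\mathbb E_Zf_i(\rho^2\hat S^{1/2}Z)\le\kappa+\chi(p+\kappa)\le1.$$
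So $\rho^4\hat S$ satisfies the constraints. Also, (2) and (3) give $\mathbb E_ZR(\rho S_*^{1/2}Z)\le\kappa+n\chi\le\mathcal E$.

*Step 4: conclusion.* From (21), $R\ge0$, Step 3 and Lemma 3,
$$J(\hat m,\hat S)\ge\tfrac38\|\hat m\|^2+\Psi(S_*)+\Psi(\rho^4S_*^{-1}\hat S)-2p\log(1/\rho)-C\mathcal E,$$
$$J(\hat m,\hat S)\le J(0,\rho^2S_*)\le\Psi(S_*)+p\log(1/\rho)+C\mathcal E.$$
Moreover,
$$3p\log(1/\rho)\le6p\delta\le6\sqrt{\mathcal E}\,\|\hat m\|+C\mathcal E\le\tfrac18\|\hat m\|^2+C\mathcal E.$$
It follows that $\frac14\|\hat m\|^2+\Psi(\rho^4S_*^{-1}\hat S)\le C\mathcal E$. In turn, $p\delta\le C\mathcal E$ and $|J(\hat m,\hat S)-\Psi(S_*)|\le C\mathcal E$.

Since $C\mathcal E$ is small, the eigenvalues of $\rho^4S_*^{-1}\hat S$ are at most $2$. Removing the factor $\rho^4$ therefore increases $\Psi$ by at most $p(\rho^{-4}-1)\le C\mathcal E$. This proves the first bound. The second follows from
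$$\log\underline p(y)=\log p(y,\tilde\beta)+\tfrac12\log|2\pi H^{-1}|-J(\hat m,\hat S).\qquad\square$$

With $\mathcal R$ empty and $r\to\infty$, we have $\Sigma_*=H^{-1}$ and error $O(p\epsilon^2)$. For designs with $\epsilon^2=O(p/n)$, this is the familiar range $p^2\ll n$.

The constraints can also be active in growing dimension. In the Poisson case, suppose that each remote observation has $t_i=-T$ and $\|z_i\|^2=8T$. The choice $r^2=T/32$ gives $\kappa\le ne^{-T/2}$, so $\mathcal E\to0$ if $p\epsilon^2\to0$ and $p(p+\log n)/T\to0$. These observations add a negligible amount to the Hessian at the mode. Yet $\tau(-T)\sim2T$, so for each of them the variational standard error of $x_i^T\beta$ is asymptotically at most half of the Laplace standard error.

## 6 Variational Information Criterion

We return to the setting and notation of Section 4. By Result 2, Lemma 4(a) and (16), under (A1)-(A3),
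$$\ell(\hat\beta)-\ell(\hat\mu)=o_p(1),\qquad\ell(\hat\beta)-\mathbb E_{\hat q}\ell=\tfrac12\operatorname{tr}S_*+o_p(1).\tag{22}$$

### 6.1 Variational Bayesian Information Criterion (VBIC)

Moran (2013) compares $\mathrm{BIC}=-2\ell(\hat\beta)+p\log n$ with $\mathrm{VBIC}=-2\log\underline p(y)+2\mathbb E_{\hat q}\log p(\beta)$.

**Result 6.** *Under (A1)-(A3),*
$$\mathrm{VBIC}-\mathrm{BIC}=\log|\mathcal I/(2\pi)|+2\Psi(n\mathcal I\Sigma_*)+o_p(1).$$
*This is $O_p(1)$ if and only if $\sup_{t>0}t\,\mathbb P(U>t)<\infty$.*

*Proof.* We have $\mathrm{VBIC}=-2\mathbb E_{\hat q}\ell-\log|2\pi e\hat\Sigma|$ and $\log|\hat\Sigma|=\log|S_*|-\log|n\mathcal I|+o_p(1)$. With (22), these give the expansion. By (7), it is $O_p(1)$ exactly when the quantity $M$ in (18) is $O_p(1)$. Since
$$\mathbb P(\max_{i\le n}U_i\le an)=\{1-\mathbb P(U>an)\}^n,$$
this holds exactly when $t\,\mathbb P(U>t)$ is bounded. □

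In Example 3 with $\alpha<1$, the difference is $(1/\alpha-1)\log n+O_p(1)$. The VBIC then penalises one parameter as though it were $1/\alpha$ parameters.

### 6.2 Variational Akaike Information Criterion (VAIC)

Let $\mathrm{AIC}=-2\ell(\hat\beta)+2p$. The variational version used by Moran (2013), after McGrory and Titterington (2007), is $\mathrm{VAIC}=-2\ell(\hat\mu)+4\{\ell(\hat\mu)-\mathbb E_{\hat q}\ell\}$.

**Result 7.** *Under (A1)-(A3),*
$$\mathrm{VAIC}-\mathrm{AIC}=2\{n\operatorname{tr}(\mathcal I\Sigma_*)-p\}+o_p(1).$$
*This tends to zero in probability if and only if $U$ is light.*

*Proof.* The expansion follows from (22). Since $S_*\preceq I$, we have $\operatorname{tr}S_*\xrightarrow{p}p$ exactly when $S_*\xrightarrow{p}I$. By the proof of Result 3, this is equivalent to lightness of $U$. □

## 7 Conclusion

In a regular, correctly specified generalised linear model of fixed dimension with independent and identically distributed data, the Gaussian variational mean is always efficient. The variational covariance is subject to the additional asymptotic constraints $x_i^T\Sigma x_i\le\tau(x_i^T\beta_0)$. These can be active for observations that have a negligible effect on the exact posterior. The variational standard errors are valid precisely when $\|x\|^2/\tau(x^T\beta_0)$ has tail probabilities $o(1/t)$.
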